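# A Single Contraction Rule for Hedge Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Ghaffari, Karger, and Panigrahi on hedge connectivity. Consider a connected hedge graph with $n$ vertices and connectivity $k$. The theorem gives a randomized $(1+\epsilon)$-approximation in $n^{O(\log(1/\epsilon))}$ time for arbitrary positive weights. For unweighted hedge graphs, it also gives a randomized exact algorithm running in $n^{O(\log k)}$ time (in expectation, if $k$ is not given) and a bound of $n^{O(\log k)}$ on the number of min-hedge-cuts. The running times omit a factor linear in the input size. Our algorithm repeats one step: it contracts a hedge chosen with probability proportional to its weight times a fixed power of the number of vertices that would remain. It does not branch, choose hedges to delete, or classify hedges by size. One short induction yields all three statements, with explicit exponents.

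## 1 Introduction

A *hedge graph* is an undirected multigraph whose edges are partitioned into weighted groups called *hedges*. Every bipartition of the vertices into two nonempty sides defines a *hedge-cut*, consisting of the hedges that have an edge between the sides. The *value* of a hedge-cut is its total weight. The least value $k$ is the *hedge connectivity*, and a hedge-cut of that value is a *min-hedge-cut*. Graph and hypergraph connectivity are special cases.

Ghaffari, Karger, and Panigrahi [6] studied this quantity as a measure of robustness for networks whose links fail in groups. Their main result [6, Theorems 2.1 and 2.2] has three parts. A hedge-cut of value at most $(1+\epsilon)k$ can be found with high probability in $n^{O(\log(1/\epsilon))}$ time. In the unweighted case, a min-hedge-cut can be found with high probability in $n^{O(\log k)}$ time, and there are only $n^{O(\log k)}$ min-hedge-cuts. In such bounds, a polynomial factor in the input size is omitted from running times, and logarithms are taken to be at least 1.

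The obstacle to Karger's contraction argument [8] is a hedge that touches most of the vertices. When such hedges are present, a uniformly random hedge may lie in the min-hedge-cut with probability close to 1. The algorithm of [6] therefore sorts hedges into three size classes. When a large hedge appears, it guesses whether to delete the top two classes or to contract one of their members. The analysis first bounds the number of guesses, and then runs an induction with two parameters and three cases.

In this paper, we show that large hedges need no separate treatment. Let $n_e$ be the number of vertices left after contracting a hedge $e$ of weight $w_e$, and fix an integer $\alpha\ge 0$. We repeatedly

> *contract a hedge $e$ chosen with probability proportional to $w_e\, n_e^{\alpha}$,*

and record the hedge-cut around every vertex that appears. For any fixed min-hedge-cut $C$, with probability at least $n^{-(\alpha+2)}$, some recorded hedge-cut has weight less than $2^{-\alpha}k$ outside $C$. Taking $\alpha=\lceil\log_2(1/\epsilon)\rceil$ gives the approximation scheme. In the unweighted case, taking $\alpha=\lceil\log_2k\rceil$ gives the exact algorithm and a bound of $2n^{\lceil\log_2k\rceil+3}$ on the number of min-hedge-cuts. The proof uses only two averages of vertex degrees and two elementary inequalities in one variable.

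**1.1 Related Work.** Chandrasekaran, Xu, and Yu [3] extended the theorem of [6] to cuts with more than two parts, and Chandrasekaran, Chekuri, and Zhu [2] extended it to a class of polymatroids. Both retain the branching on large hedges. Fomin et al. [4] sharpened the exact running time and the count for unweighted hedge graphs to $\binom{O(\log n)+k}{k}$ times a polynomial. They decide by a biased coin whether to delete or contract a large hedge, and use a separate sampling argument when all hedges are small. Jaffke et al. [7] ruled out an exact polynomial-time algorithm under the Exponential Time Hypothesis.

More recently, Chandrasekaran, Chekuri, and Zhu [1] gave a recursion for hypergraphs, related to the branching contractions of Fox, Panigrahi, and Zhang [5], that follows a failed contraction by a randomized deletion. They report that it gives a strongly quasi-polynomial and fixed-parameter exact algorithm for hedge graphs. That approach needs bounds on both the size of the recursion tree and the success probability, and the approximation scheme in [1] again branches on large hyperedges. We do not recover the fixed-parameter or strongly quasi-polynomial bounds of [1, 4].

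Our proof builds on two earlier ideas. The first is to bias contraction against large hyperedges. This was introduced in [6, Section 4] and developed in [3] (see also [2]) for hypergraphs and for hedges with a bounded number of components. In [2, 3], as here, the bias cancels a factor of the inductive bound. The second comes from the study of random sampling in [6, Lemma 3.1]: record the cuts around contracted vertices, and note that either one of them nearly lies inside $C$, or every vertex meets substantial weight outside $C$. There, it is combined with unbiased contraction and gives an exponent of order $1/\epsilon$. Our contribution is the bias $n_e^\alpha$ and its analysis, which make this dichotomy give an exponent of order $\log(1/\epsilon)$ for arbitrary hedges. We use no result of these papers in the proof.

**Roadmap.** Section 2.1 describes the algorithm. Section 2.2 proves the main lemma and derives the theorems from it.

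## 2 Biased Contraction for Hedge Connectivity

Let $G$ be a hedge graph with $n\ge2$ vertices, $M$ edges, no loops, and hedge set $E$. Each hedge $e$ has a weight $w_e>0$, and $w(F)$ denotes the total weight of $F\subseteq E$. The hedge graph is *unweighted* if all weights are 1. We assume that $G$ is connected, since otherwise the empty set is the only min-hedge-cut. Thus $k>0$.

For a nonempty proper subset $X$ of the vertices, $\partial(X)$ is the hedge-cut separating $X$ from the rest. Hedge-cuts are compared and counted as sets of hedges. The *degree hedge-cut* of a vertex $v$ is $\partial(v)=\partial(\{v\})$. The *cardinality* $|e|$ of a hedge is the number of vertices $v$ with $e\in\partial(v)$.

To *contract* $e$, we merge each connected component of its edges into one vertex, and then discard all loops and all hedges left without edges. The other hedges keep their names and weights. We denote the result by $G/e$ and its number of vertices by $n_e$. A component with $s\ge2$ vertices loses $s-1\ge s/2$ of them, so

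$$1\le n_e\le n-|e|/2. \tag{2.1}$$

Each vertex of $G/e$ stands for a set of vertices of $G$, so every hedge-cut of $G/e$ is a hedge-cut of $G$. Conversely, if $e\notin C=\partial(X)$, then no merge crosses $X$, so $n_e\ge2$ and $C$ is still a hedge-cut of $G/e$. In particular, *a min-hedge-cut $C$ of $G$ is a min-hedge-cut of $G/e$ for every $e\notin C$.*

**2.1 The Algorithm.** The algorithm is given in Figure 1. Within each iteration, all quantities refer to the current hedge graph.

> **The Biased Contraction Algorithm**
>
> Input: A connected hedge graph $G$ and an integer $\alpha\ge0$.
>
> While $G$ has at least two vertices:
>
> 1. Record $\partial(v)$ for every vertex $v$ of $G$.
> 2. Choose a hedge $e$ with probability proportional to $w_e\,n_e^{\alpha}$, and replace $G$ by $G/e$.

Figure 1: One run of the algorithm.

Every recorded set is a hedge-cut of the input. A run has fewer than $n$ iterations. Each takes $O(M)$ time, since $n_e$ can be found by a graph search on the edges of $e$ alone. Here we count an arithmetic operation or a random draw as one step.

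**2.2 The Analysis.** We first explain the choice of bias. Fix a min-hedge-cut $C$. A hedge with small $n_e$ is very useful if it lies outside $C$, and the algorithm makes it less likely to be chosen. This costs nothing: the inductive bound on the success probability in $G/e$ contains a factor $n_e^{-\alpha}$, which cancels the bias. On the hedges of $C$, the bias is pure gain. For instance, a hedge that touches every vertex at least halves $n$, so its weight is discounted by a factor of at most $2^{-\alpha}$. This is why a logarithmic $\alpha$ suffices.

We now state and prove the main lemma.

**LEMMA 2.1.** *Let $C$ be a min-hedge-cut of $G$, and let $\delta=2^{-\alpha}$. With probability at least $n^{-(\alpha+2)}$, a run records a hedge-cut $D$ with $w(D\setminus C)<\delta k$.*

*Proof.* We use induction on $n$. If some vertex $v$ has $w(\partial(v)\setminus C)<\delta k$, the run succeeds in its first step. This covers $n=2$, where $\partial(v)=C$.

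Otherwise, every vertex $v$ has $w(\partial(v)\setminus C)\ge\delta k$, as well as $w(\partial(v))\ge k$. Put $x_e=|e|/n\in[0,1]$. Averaging these two inequalities over the vertices gives

$$\sum_{e\notin C}w_ex_e\ge\delta k \qquad\text{and}\qquad \sum_{e\in E}w_ex_e\ge k. \tag{2.2}$$

By (2.1), we have $n_e/n\le1-x_e/2$, and hence

$$(n/n_e)^2\ge1+x_e \qquad\text{and}\qquad (n_e/n)^\alpha\le1-(1-\delta)x_e. \tag{2.3}$$

The first inequality follows from $1/(1-x/2)\ge1+x/2$ by squaring. The second holds because the convex function $(1-x/2)^\alpha$ lies below its chord on $[0,1]$, which runs from $1$ to $\delta$.

If the chosen hedge $e$ is not in $C$, then $C$ is a min-hedge-cut of $G/e$ and $2\le n_e<n$. By induction, the rest of the run then succeeds with probability at least $n_e^{-(\alpha+2)}$. So the success probability $q$ satisfies

$$
\begin{aligned}
q&\ \ge\ \frac{\sum_{e\notin C}w_e\,n_e^{\alpha}\cdot n_e^{-(\alpha+2)}}{\sum_{e\in E}w_e\,n_e^{\alpha}}\\[1ex]
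&\ =\ n^{-(\alpha+2)}\cdot\frac{\sum_{e\notin C}w_e\,(n/n_e)^2}{\sum_{e\in E}w_e\,(n_e/n)^{\alpha}}\\[1ex]
&\ \ge\ n^{-(\alpha+2)}\cdot\frac{w(E)-k+\delta k}{w(E)-(1-\delta)k}\qquad\text{(by (2.3), (2.2), and } w(C)=k)\\[1ex]
&\ =\ n^{-(\alpha+2)}. \qquad\qquad\square
\end{aligned}
$$

The theorems follow by repetition. A *batch* with parameter $\alpha$ performs $\lceil2n^{\alpha+2}\ln n\rceil$ independent runs and returns the lightest hedge-cut recorded. It takes $O(Mn^{\alpha+3}\log n)$ time. By Lemma 2.1, for a fixed $C$, it records a hedge-cut $D$ with $w(D\setminus C)<2^{-\alpha}k$ with probability at least $1-n^{-2}$.

**THEOREM 2.1.** *For every $\epsilon\in(0,1)$, there is a randomized algorithm that, given a connected hedge graph with positive weights, runs in $O(Mn^{\lceil\log_2(1/\epsilon)\rceil+3}\log n)$ time and returns a hedge-cut. With probability at least $1-n^{-2}$, its value is at most $(1+\epsilon)k$.*

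*Proof.* Perform one batch with $\alpha=\lceil\log_2(1/\epsilon)\rceil$. A hedge-cut $D$ as above has value $w(D)\le w(C)+w(D\setminus C)<(1+\epsilon)k$. $\square$

For unweighted hedge graphs, the same lemma recovers $C$ itself.

**THEOREM 2.2.** *A connected unweighted hedge graph with hedge connectivity $k$ has at most $2n^{\lceil\log_2k\rceil+3}$ min-hedge-cuts. A randomized algorithm finds one of them, with probability at least $1-n^{-2}$, in $O(Mn^{\lceil\log_2k\rceil+3}\log n)$ time. The time bound holds in the worst case if $k$ is given. Otherwise, it holds in expectation and with probability at least $1-n^{-2}$.*

*Proof.* Let $\alpha^*=\lceil\log_2k\rceil$. For $\alpha\ge\alpha^*$, the hedge-cut $D$ of Lemma 2.1 has $|D\setminus C|<1$. So $D\subseteq C$, and $D=C$ because $|D|\ge k$. Hence a run with parameter $\alpha^*$ records each min-hedge-cut with probability at least $n^{-(\alpha^*+2)}$.

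Fewer than $2n$ vertices ever appear in a run, since each new vertex replaces at least two old ones. The degree hedge-cut of a vertex depends only on the set of original vertices it stands for. So a run records fewer than $2n$ distinct hedge-cuts, and by linearity of expectation there are at most $2n\cdot n^{\alpha^*+2}$ min-hedge-cuts.

If $k$ is given, perform one batch with parameter $\alpha^*$. Otherwise, perform batches with $\alpha=0,1,2,\ldots$, and stop at the first one that returns a hedge-cut of value at most $2^\alpha$. This cannot happen before $\alpha^*$. Each batch with $\alpha\ge\alpha^*$ returns a min-hedge-cut, and therefore stops the search, with probability at least $1-n^{-2}$. The time bounds of successive batches grow by a factor of $n$, and batch $\alpha^*+j$ is reached with probability at most $n^{-2j}$. Summing the geometric series gives the stated bounds. $\square$

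We remark that our contraction rule depends on the desired accuracy through $\alpha$, whereas in [6] only the number of repetitions does. The results of [6] on random sampling and on hypergraphs are separate from the theorem proved here, and we do not treat them.
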